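# Alternative DC Algorithm for Partial DC Programs with Tamely Coupled Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternative DC algorithm of Le Thi, Huynh and Pham Dinh minimizes $f=g-h$, where $g$ and $h$ are convex in each of two variables, by one DCA step in each variable in turn. For subanalytic $f$ and uniformly positive convex moduli, its bounded iterates are known to converge when one component has a locally Lipschitz gradient and the partial subdifferentials of the other are locally Lipschitz in the frozen variable. In this paper, both requirements are replaced by an inequality on mixed differences, which we call tame coupling. A definable function satisfies it as soon as *one* of the three blocks $xx$, $xy$, $yy$ of its second derivative is bounded. So do some nonsmooth couplings, such as $\|(x,y)\|$. Assuming that $h$ is finite and continuous, that the moduli are uniformly positive, and that both components are tamely coupled near one limit point, we prove that the iterates have finite length. Relative errors are allowed. The proof rests on a Łojasiewicz inequality for approximate weak critical points. Semialgebraic examples show that, for either component, the bounded block can be neither dropped nor replaced by Hölder continuity of the gradient.

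**Keywords:** partial DC program, DC algorithm, o-minimal structure, approximate subdifferential, Łojasiewicz inequality

**Mathematics Subject Classification.** 90C26, 90C30, 65K05, 49J52, 03C64

## 1 Introduction

DC programming and DCA, created by Pham Dinh and developed with Le Thi (see [18]), treat a nonconvex problem through a sequence of convex ones. Many models, matrix factorization among them, have a convenient DC structure only when one group of variables is frozen. This leads to the *partial DC program*

$$(PDCP)\qquad \min\{f(x,y)=g(x,y)-h(x,y):\ (x,y)\in\mathbb R^n\times\mathbb R^m\},$$

in which $g$ and $h$ are *partially convex*, that is, convex in $x$ and in $y$ separately.

Le Thi, Huynh and Pham Dinh [14] (see also [17]) proposed for this problem the alternative DC algorithm ADCA and its inexact form IADCA. Their main results [14, Theorems 3.2 and 3.3] give the convergence of bounded iterates when $f$ is subanalytic and continuous on its closed domain, the convex moduli stay away from zero, and one of the following holds.

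**(A1)** $g$ has a locally Lipschitz gradient, and the maps $\partial_xh(x,\cdot)$, $\partial_yh(\cdot,y)$ are locally Lipschitz, locally uniformly in $x$ and $y$.

**(A2)** The same, with $g$ and $h$ exchanged.

For IADCA they also take $f$ locally Lipschitz on its domain and let the relative tolerance tend to zero. Informally, (A1) and (A2) bound all three blocks $xx$, $xy$, $yy$ of the second derivative of one component, and the block $xy$ of the other.

A bound on the mixed block is the usual assumption for alternating methods. The coupling term has a locally Lipschitz gradient in [3], [4], [8] and in the recent paper [7], and a partial gradient is Lipschitz in the other variable in [16]. For convex problems, Beck [6] obtained rates for the objective values that involve the Lipschitz constant of only one block. For DC problems in a single block of variables, Banert and Boţ [5] and Liu, Pong and Takeda [15] proved convergence with two nonsmooth components by means of a primal-dual potential. Fatemi, Maskan, Yurtsever and Sra [11] extend partial DC programs to many blocks and bound a stationarity residual for a randomized method with smooth first components. These bounds do not give convergence of the iterates.

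In this work, we ask of each component $\varphi$ only that it be definable and that

$$\varphi(x',y)+\varphi(x,y')-\varphi(x,y)-\varphi(x',y')\le\|\Lambda(x,y)-\Lambda(x',y')\|^2$$

for some bounded definable map $\Lambda$, which need not be continuous. A common smooth term, not necessarily definable, may first be removed from $g$ and $h$. If this holds near one limit point and the moduli stay away from zero, then the iterates have finite length, even with a constant relative tolerance (Theorem 3.2). As under (A1) and (A2), $h$ is finite and continuous. The domain of $f$ is locally a product, which [14] needs implicitly (Remark 3.1).

The assumption covers (A1) and (A2). It also holds when each component has just one bounded block, whichever it is, and for group norms that involve both variables. The limit need not be a critical point of $f$ in the joint variable, so the descent scheme of [4] cannot be applied to $f$. We compare instead the values of $f$ at two approximate weak critical points.

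Section 2 contains a two-point Łojasiewicz inequality and the calculus of tame coupling. Section 3 gives the convergence theorems and determines exactly which bounds on the six blocks guarantee convergence. Generalized partial DC programs are treated in Section 4, and two applications in Section 5.

## 2 Preliminaries

### 2.1 Approximate subdifferentials

We write $w=(x,y)$ and $w'=(x',y')$. A *box* centered at $\bar w$ is a product $K=U\times V$ of closed balls of positive radii centered at $\bar x$ and $\bar y$.

For a convex function $\varphi$, a point $z\in\operatorname{Dom}\varphi$ and $\varepsilon\ge0$, the set $\partial^\varepsilon\varphi(z)$ consists of the vectors $\xi$ with $\varphi(z')\ge\varphi(z)+\langle\xi,z'-z\rangle-\varepsilon$ for all $z'$. It is empty outside $\operatorname{Dom}\varphi$. The *convex modulus* $\rho(\varphi)$ is the supremum of the $\rho\ge0$ for which $\varphi-\frac\rho2\|\cdot\|^2$ is convex. Testing $\xi\in\partial^\varepsilon\varphi(z)$ at the midpoint of $[z,z']$ gives, as in [14, Lemma 3.2],

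$$\varphi(z')\ge\varphi(z)+\langle\xi,z'-z\rangle+\tfrac14\rho(\varphi)\|z'-z\|^2-2\varepsilon, \tag{1}$$

with the convention $\infty\cdot0=0$.

### 2.2 Definable sets and a two-point Łojasiewicz inequality

"Definable" refers to a fixed o-minimal structure on the real field. By *the subanalytic case* we mean the structure of globally subanalytic sets. It contains all semialgebraic sets and all bounded subanalytic sets. We use the following facts (see [10]).

- A definable subset of $\mathbb R$ is a finite union of points and intervals. Sets described from definable sets by first-order formulas are definable.
- (Definable choice.) A definable family of nonempty sets has a definable selection.
- (Monotonicity.) A definable real function on $(0,\delta)$ is $C^1$ and monotone on some interval $(0,\delta')$.
- In the subanalytic case, a positive definable function on $(0,\delta)$ is equivalent to $at^r$ as $t\downarrow0$, with $a>0$ and $r\in\mathbb Q$.

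Call a function $\psi:(0,\delta)\to(0,\infty)$, with $0<\delta\le1$, *admissible* if it is nonincreasing and integrable and $\psi(t)\ge2t^{-1/2}$. The maximum of finitely many admissible functions is admissible on their common domain.

The next lemma has no derivative in its hypothesis. The idea of selecting a nearly worst point on each level set is Kurdyka's [13].

**Lemma 2.1** *Let $Z\subset\mathbb R^d\times\mathbb R\times[0,\infty)$ be a definable set whose projection on $\mathbb R^d$ is bounded. Suppose that*

$$|t-t'|\le e+e'+\|z-z'\|^2\qquad\text{for all }(z,t,e),(z',t',e')\in Z. \tag{2}$$

*Then for every $c\in\mathbb R$ there is an admissible function $\psi$ on some $(0,\delta)$ such that*

$$\psi(|t-c|)\sqrt e\ge1\qquad\text{for all }(z,t,e)\in Z\text{ with }0<|t-c|<\delta .$$

*In the subanalytic case one can take $\psi(t)=Mt^{-\theta}$ with $\theta\in[1/2,1)$.*

*Proof.* By translation and symmetry, it suffices to treat $c=0$ and $t>0$. For small $\delta$, the projection of $Z$ on the $t$-axis either misses or contains $(0,\delta]$. Only the second case needs a proof.

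Put $\underline e(t)=\inf\{e:(z,t,e)\in Z\text{ for some }z\}$. Choose definably $(z(t),t,e(t))\in Z$ with $e(t)\le\underline e(t)+t^2$. After decreasing $\delta$, the curve $z$ is $C^1$ on $(0,\delta]$, and its coordinates, its speed $\|\dot z\|$ and the function $e$ are monotone there. The coordinates are bounded, so $\|\dot z\|$ is integrable. Hence

$$\chi(t)=t^{-1/2}+\max\{\|\dot z(t)\|,\|\dot z(\delta)\|\}$$

is definable, nonincreasing and integrable. In particular, $t\chi(t/2)\to0$ as $t\downarrow0$.

Let $0<t\le\delta/2$ and $\tau=\frac12\chi(t/2)^{-2}$, so that $\tau\le t/4$. Since $e$ is monotone, one of the two numbers $t'=t\pm\tau$ satisfies $e(t')\le e(t)$. Moreover $\|z(t)-z(t')\|\le\chi(t/2)\tau$. Thus (2) gives $\tau\le2e(t)+\tau/2$. For all small $t$ we obtain

$$\underline e(t)\ge\frac1{8\chi(t/2)^2}-t^2\ge\frac1{16\chi(t/2)^2}.$$

Decrease $\delta$ again and take $\psi(t)=4\chi(t/2)$.

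In the subanalytic case, $\psi(t)\sim at^{-\theta}$. Admissibility forces $1/2\le\theta<1$, and $\psi$ may be replaced by a larger function $Mt^{-\theta}$. □

### 2.3 Tamely coupled functions

Let $A\subset\mathbb R^n$ and $B\subset\mathbb R^m$ be bounded. For $\varphi:A\times B\to\mathbb R$, set

$$\Delta\varphi(w,w')=\varphi(x',y)+\varphi(x,y')-\varphi(x,y)-\varphi(x',y').$$

**Definition 2.1** *The function $\varphi$ is tamely coupled on $A\times B$ if it is definable and there is a bounded definable map $\Lambda$ from $A\times B$ into a Euclidean space such that*

$$\Delta\varphi(w,w')\le\|\Lambda(w)-\Lambda(w')\|^2\qquad\text{for all }w,w'\in A\times B. \tag{3}$$

The three "bounded blocks" of the introduction have the following precise meaning.

- $\varphi$ is *smooth in $x$* if $A$ is a closed ball of positive radius, $\nabla_x\varphi$ exists and is bounded on $A\times B$, and $\nabla_x\varphi(\cdot,y)$ is $L$-Lipschitz with $L$ independent of $y$. No regularity in $y$ is required.
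- *Smoothness in $y$* is defined symmetrically.
- $\varphi$ is *Lipschitz coupled* if $|\Delta\varphi(w,w')|\le L\|x-x'\|\,\|y-y'\|$ for some $L$ and all $w,w'$.

**Proposition 2.1** *A definable function $\varphi$ on $A\times B$ is tamely coupled in each of the following cases:*

*(i) it is Lipschitz coupled;*

*(ii) it is smooth in $x$, or it is smooth in $y$;*

*(iii) it is the restriction of a function on $\mathbb R^{n+m}$ that is positively homogeneous of degree one and $C^2$ away from the origin.*

*Moreover, tame coupling is preserved by nonnegative linear combinations. It is also preserved by substitutions $(x,y)\mapsto\varphi(P(x),Q(y))$, where $P$ and $Q$ are arbitrary definable maps from bounded sets into $A$ and $B$.*

*Proof.* (i) Take $\Lambda(w)=\sqrt L\,w$.

(ii) If $\varphi$ is smooth in $x$, then

$$\varphi(x',y)-\varphi(x,y)\le\langle\nabla_x\varphi(w),x'-x\rangle+\tfrac L2\|x'-x\|^2,$$

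$$\varphi(x,y')-\varphi(x',y')\le\langle\nabla_x\varphi(w'),x-x'\rangle+\tfrac L2\|x'-x\|^2 .$$

Adding these gives (3) with $\Lambda(w)=\sqrt{L+1}\,(x,\nabla_x\varphi(w))$. The other case is symmetric.

(iii) There is $C$ such that $\varphi$ is $C$-Lipschitz and $\|\nabla^2\varphi(w)\|\le C/\|w\|$ for $w\ne0$. Let $w\ne w'$ and $R=\max\{\|w\|,\|w'\|\}$.

If $\|w-w'\|\le R/2$, the rectangle $[x,x']\times[y,y']$ stays at distance at least $R/2$ from the origin. Integrating the mixed derivative over it gives $\Delta\varphi\le2C\|w-w'\|^2/R$. Otherwise, $\Delta\varphi\le2C\|w-w'\|\le4C\|w-w'\|^2/R$.

Put $\lambda(w)=w/\sqrt{\|w\|}$ and $\lambda(0)=0$. From $w=\|\lambda(w)\|\lambda(w)$ we get $\|w-w'\|\le2\sqrt R\,\|\lambda(w)-\lambda(w')\|$. So (3) holds with $\Lambda=4\sqrt C\,\lambda$.

For combinations, rescale and concatenate the maps $\Lambda$. For substitutions, use $\Lambda(P(x),Q(y))$. □

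**Lemma 2.2** *Let $\varphi:\mathbb R^{n+m}\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and partially convex. Let $K$ be a box centered at a point of $\operatorname{Dom}\varphi$, with $K\cap\operatorname{Dom}\varphi=A\times B$. Suppose that, for all $x\in A$ and $y,y'\in B$, every element of $\partial_x\varphi(x,y)$ is within $L\|y-y'\|$ of $\partial_x\varphi(x,y')$. Then $\varphi$ is Lipschitz coupled on $A\times B$.*

*Proof.* The set $A$ is convex, and its relative interior lies in that of $\operatorname{Dom}\varphi(\cdot,y)$ for every $y\in B$.

First take $x,x'$ in the relative interior of $A$. The functions $t\mapsto\varphi(x+t(x'-x),y)$ and $t\mapsto\varphi(x+t(x'-x),y')$ are Lipschitz on $[0,1]$, and the partial subdifferentials along these segments are nonempty. Where both functions are differentiable, their derivatives therefore differ by at most $L\|y-y'\|\,\|x-x'\|$. Integration gives the claim.

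For general $x,x'\in A$, approach both points along segments from a relative interior point. A lower semicontinuous convex function is continuous along such segments [19, Theorem 7.5]. □

## 3 Partial DC programming and the alternative DC algorithm

Consider (PDCP). Throughout this section, $g:\mathbb R^{n+m}\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $h:\mathbb R^{n+m}\to\mathbb R$ is continuous, and both are partially convex. Put

$$\rho(y)=\rho(g(\cdot,y))+\rho(h(\cdot,y)),\qquad\rho(x)=\rho(g(x,\cdot))+\rho(h(x,\cdot)).$$

**Definition 3.1** *For $\varepsilon\ge0$, a point $w$ is $\varepsilon$-weak critical if*

$$\partial_x^\varepsilon g(w)\cap\partial_x^\varepsilon h(w)\ne\emptyset\quad\text{and}\quad\partial_y^\varepsilon g(w)\cap\partial_y^\varepsilon h(w)\ne\emptyset .$$

*For $\varepsilon=0$ it is called weak critical.*

We study the algorithm of [14] without modification.

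**IADCA.** Choose $w_0=(x_0,y_0)\in\operatorname{Dom}g$. For $k=0,1,\dots$, choose $\varepsilon_k\ge0$ and do the following.

1. Take $x_k^*\in\partial_x^{\varepsilon_k}h(x_k,y_k)$, and find $x_{k+1}$ with $x_k^*\in\partial_x^{\varepsilon_k}g(x_{k+1},y_k)$.
2. Take $y_k^*\in\partial_y^{\varepsilon_k}h(x_{k+1},y_k)$, and find $y_{k+1}$ with $y_k^*\in\partial_y^{\varepsilon_k}g(x_{k+1},y_{k+1})$.

Each step solves a convex program to accuracy $\varepsilon_k$. **ADCA** is the case $\varepsilon_k\equiv0$. For a generated sequence $w_k=(x_k,y_k)$, set

$$p_k=(x_{k+1},y_k),\qquad\gamma_k=f(w_k)+8\varepsilon_k,\qquad e_k=f(w_k)-f(w_{k+1})+8\varepsilon_k .$$

### 3.1 Convergence analysis

We use three assumptions. The first concerns a point $\bar w\in\operatorname{Dom}f$ and replaces (A1) and (A2).

**(T)** There are a box $K$ centered at $\bar w$, with $K\cap\operatorname{Dom}f=A\times B$, and a function $s:K\to\mathbb R$, smooth in $x$ and smooth in $y$, such that $g-s$ and $h-s$ are tamely coupled on $A\times B$.

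**(S)** $\liminf_k\min\{\rho(x_k),\rho(y_k)\}>\rho$ for some $\rho>0$.

**(E)** There is $q\in[0,1)$ such that $8\varepsilon_{k+1}\le q\,e_k$ for all large $k$.

The function $s$ need not be definable, and $s=0$ is allowed.

**Lemma 3.1** *Let $f$ be subanalytic and continuous on its closed domain, and let $\operatorname{Dom}f$ be a product near $\bar w\in\operatorname{Dom}f$. Then each of (A1) and (A2) implies (T) at $\bar w$, in the subanalytic case.*

*Proof.* Take a small box $K$ centered at $\bar w$. The graph of $f$ over $K\cap\operatorname{Dom}f$ is compact and subanalytic, hence definable. A function with Lipschitz gradient is Lipschitz coupled, and Lemma 2.2 applies to the other component. So $f$ and $-f$ are Lipschitz coupled, and therefore tamely coupled. Take $s=g$ under (A1) and $s=h$ under (A2). □

Part (i) of the next lemma and the quantity $\gamma_k$ come from [14]. Linearization gaps are a known measure of progress for nonsmooth DCA (see [20]). What we need is that both half steps give information at the same point $p_k$.

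**Lemma 3.2** *For every $k$:*

*(i) $\rho(y_k)\|x_{k+1}-x_k\|^2+\rho(x_{k+1})\|y_{k+1}-y_k\|^2\le4e_k$;*

*(ii) $4\varepsilon_k\le e_k$ and $\gamma_k-2e_k\le f(p_k)\le\gamma_k$;*

*(iii) $p_k$ is $e_k$-weak critical, with common approximate subgradients $x_k^*$ and $y_k^*$.*

*Proof.* Write $\varepsilon=\varepsilon_k$. Each half step passes from a point $z$ to a point $z^+$, with $\xi\in\partial^\varepsilon H(z)\cap\partial^\varepsilon G(z^+)$, where $G$ and $H$ are the relevant partial functions of $g$ and $h$. Let $d=(G-H)(z)-(G-H)(z^+)$. The numbers

$$d_G=G(z)-G(z^+)-\langle\xi,z-z^+\rangle+\varepsilon,\qquad d_H=H(z^+)-H(z)-\langle\xi,z^+-z\rangle+\varepsilon$$

are nonnegative, and their sum is $d+2\varepsilon$. Substituting them into the two subgradient inequalities gives $\xi\in\partial^{d_G}G(z)\cap\partial^{d_H}H(z^+)$. Hence

$$d+2\varepsilon\ge0,\qquad\xi\in\partial^{d+2\varepsilon}G(z)\cap\partial^{d+2\varepsilon}H(z^+). \tag{4}$$

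Applying (1) to $G$ and $H$ also gives $\frac14(\rho(G)+\rho(H))\|z^+-z\|^2\le d+4\varepsilon$. The sum of this inequality over the two half steps is (i).

Let $a_k=f(w_k)-f(p_k)$ and $b_k=f(p_k)-f(w_{k+1})$. Then

$$e_k=(a_k+2\varepsilon)+(b_k+2\varepsilon)+4\varepsilon$$

is a sum of three nonnegative terms. Also, $\gamma_k-f(p_k)=a_k+8\varepsilon=e_k-b_k$ lies in $[0,e_k+2\varepsilon]$. This proves (ii).

Finally, the algorithm and (4) give

$$x_k^*\in\partial_x^{\varepsilon}g(p_k)\cap\partial_x^{a_k+2\varepsilon}h(p_k),\qquad y_k^*\in\partial_y^{b_k+2\varepsilon}g(p_k)\cap\partial_y^{\varepsilon}h(p_k).$$

All four tolerances are at most $e_k$, which proves (iii). □

In particular $e_k\ge0$, so ADCA satisfies (E). Under (E), for all large $k$,

$$\gamma_k-\gamma_{k+1}=e_k-8\varepsilon_{k+1}\ge(1-q)e_k. \tag{5}$$

We now prove a Łojasiewicz inequality for approximate weak critical points. As in [5] and [15], the dual variable is kept as a coordinate.

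**Theorem 3.1** *Suppose that (T) holds with the box $K$, and let $c\in\mathbb R$. There is an admissible function $\psi$ on some $(0,\delta)$ such that*

$$\psi(|f(w)-c|)\sqrt\varepsilon\ge1 \tag{6}$$

*whenever $w\in K$ is $\varepsilon$-weak critical and $0<|f(w)-c|<\delta$. In the subanalytic case one can take $\psi(t)=Mt^{-\theta}$ with $\theta\in[1/2,1)$.*

*Proof.* Admissible functions exceed $1$, so we may assume $\varepsilon\le1$. Put $G=g-s$ and $H=h-s$. Let $\Lambda$ satisfy (3) for both functions, and let $L$ be a smoothness constant of $s$ in both variables.

Let $w\in K$ be $\varepsilon$-weak critical, with common approximate subgradients $x^*$ and $y^*$. Then

$$\|x^*\|\le\max_{\|u\|\le1}h(x+u,y)-h(w)+1,$$

and similarly for $y^*$. Hence $\eta=(\eta_1,\eta_2)=(x^*-\nabla_xs(w),\,y^*-\nabla_ys(w))$ has norm at most a constant $R$, independent of $w$ and $\varepsilon$. For $\varphi\in\{G,H\}$ and all $(x',y')\in A\times B$,

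$$\begin{aligned}\varphi(x',y)&\ge\varphi(w)+\langle\eta_1,x'-x\rangle-\tfrac L2\|x'-x\|^2-\varepsilon,\\ \varphi(x,y')&\ge\varphi(w)+\langle\eta_2,y'-y\rangle-\tfrac L2\|y'-y\|^2-\varepsilon.\end{aligned} \tag{7}$$

Let $\mathcal C$ be the set of *all* triples $(w,\eta,\varepsilon)$ with $w\in A\times B$, $\|\eta\|\le R$ and $0\le\varepsilon\le1$ that satisfy (7) for both functions and all $(x',y')\in A\times B$. This set is definable, because its description involves only $G$ and $H$.

Take $(w,\eta,\varepsilon)\in\mathcal C$ and $w'\in A\times B$. Adding the two lines of (7) and using (3), we get

$$\varphi(w')\ge\varphi(w)+\langle\eta,w'-w\rangle-\tfrac L2\|w'-w\|^2-\|\Lambda(w')-\Lambda(w)\|^2-2\varepsilon. \tag{8}$$

Now let $(w',\eta',\varepsilon')$ be a second element of $\mathcal C$. Apply (8) to $G$ with base point $w$ and to $H$ with base point $w'$. The sum is

$$f(w')-f(w)\ge\langle\eta-\eta',w'-w\rangle-L\|w'-w\|^2-2\|\Lambda(w')-\Lambda(w)\|^2-2\varepsilon-2\varepsilon'.$$

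Put $z=\sqrt{L+2}\,(w,\eta,\Lambda(w))$, and define $z'$ likewise. Since the two triples can be exchanged,

$$|f(w)-f(w')|\le2\varepsilon+2\varepsilon'+\|z-z'\|^2 .$$

Lemma 2.1 therefore applies to the set of triples $(z,f(w),2\varepsilon)$. Multiplying the resulting function by $\sqrt2$ gives (6). □

The passage from (6) to summability and rates follows the classical argument (see [2]).

**Lemma 3.3** *Assume (E), and suppose that $c=\lim\gamma_k$ is finite. Suppose that the conclusion of Theorem 3.1 holds for this $c$ on some set $K$. Put*

$$r_k=\gamma_k-c,\qquad\Psi(r)=\frac1{1-q}\int_0^r\psi(t/2)\,dt .$$

*Then $e_k\to0$, $f(w_k)\to c$, and, for all large $k$ with $p_k\in K$,*

$$\sqrt{e_k}\le\Psi(r_k)-\Psi(r_{k+1}). \tag{9}$$

*Suppose further that $p_k\in K$ for all large $k$ and that $\psi(t)=Mt^{-\theta}$. If $\theta\in(1/2,1)$, then*

$$|f(w_k)-c|=O\big(k^{-\frac1{2\theta-1}}\big),\qquad\sum_{j\ge k}\sqrt{e_j}=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big). \tag{10}$$

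*If $\theta=1/2$, both quantities tend to zero at a geometric rate.*

*Proof.* By (5), for large $k$ the sequence $r_k$ is nonincreasing, $0\le r_k<\delta$, and $e_k\le r_k/(1-q)$. Lemma 3.2(ii) then gives $|f(w_k)-c|\le r_k+2e_k=O(r_k)$.

If $r_k=0$, then $e_k=0$ and (9) is trivial. If $r_k>0$ and $p_k\in K$, we claim that

$$\psi(r_k/2)\sqrt{e_k}\ge1. \tag{11}$$

When $r_k\le4e_k$, this follows from $\psi(t)\ge2t^{-1/2}$. Otherwise, Lemma 3.2(ii) gives $r_k/2\le f(p_k)-c\le r_k$, and (11) follows from Lemma 3.2(iii) and (6). By (11), (5) and the monotonicity of $\psi$,

$$\sqrt{e_k}\le\psi(r_k/2)\,e_k\le\frac{\psi(r_k/2)(r_k-r_{k+1})}{1-q}\le\Psi(r_k)-\Psi(r_{k+1}).$$

In the power case, (5) and (11) give $r_k-r_{k+1}\ge a\,r_k^{2\theta}$ for some $a>0$. For $\theta=1/2$ this is geometric decay. For $\theta>1/2$, the convexity of $t\mapsto t^{1-2\theta}$ gives $r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)a$ as long as $r_{k+1}>0$. Hence $r_k=O(k^{-1/(2\theta-1)})$. In both cases $\sum_{j\ge k}\sqrt{e_j}\le\Psi(r_k)=O(r_k^{1-\theta})$. □

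Our main result is the following.

**Theorem 3.2** *Let $\{w_k\}$ be generated by IADCA and satisfy (S) and (E). Suppose that it has a limit point $\bar w$ at which (T) holds. Then:*

*(i) $\sum_k\|w_{k+1}-w_k\|<\infty$, and $w_k\to\bar w$.*

*(ii) If $f|_{\operatorname{Dom}f}$ is continuous, then $\bar w$ is a weak critical point.*

*(iii) In the subanalytic case, let $\theta$ be the exponent of Theorem 3.1 for $c=\lim f(w_k)$. If $\theta=1/2$, the convergence is R-linear. If $\theta>1/2$, then $\|w_k-\bar w\|=O(k^{-(1-\theta)/(2\theta-1)})$.*

*Proof.* (i) By (5), $\gamma_k$ is eventually nonincreasing. Its limit $c$ is finite, because $\gamma_k\ge f(w_k)$ and $f$ is bounded below near $\bar w$. So Lemma 3.3 applies with the box $K=U\times V$ of (T). By (S) and Lemma 3.2(i), for large $k$,

$$\|p_k-w_k\|\le\|w_{k+1}-w_k\|\le2\sqrt{e_k/\rho}. \tag{12}$$

Let $K$ contain the closed ball of radius $3R>0$ about $\bar w$. Choose an index $k_0$, beyond which (9) and (12) apply, such that

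$$\|w_{k_0}-\bar w\|\le R,\qquad2\rho^{-1/2}\Psi(r_{k_0})\le R,\qquad2\sqrt{e_k/\rho}\le R\quad(k\ge k_0).$$

Let $k\ge k_0$, and suppose that $p_j\in K$ for $k_0\le j<k$. Then (9) and (12) give $\|w_k-w_{k_0}\|\le R$, so $\|p_k-\bar w\|\le3R$. By induction, $p_k\in K$ for all $k\ge k_0$. Summing (9) and using (12) proves (i).

(ii) We have $p_k\to\bar w$ and $e_k\to0$. The sequence $(x_k^*,y_k^*)$ is bounded, as in the proof of Theorem 3.1. Let $(x^*,y^*)$ be one of its limit points.

Take $x'\in U$ with $g(x',\bar y)<\infty$. Since $K\cap\operatorname{Dom}f$ is a product, $(x',y_k)\in\operatorname{Dom}f$ for large $k$. The function $g=f+h$ is continuous on this domain, so we may pass to the limit along a subsequence in

$$g(x',y_k)\ge g(p_k)+\langle x_k^*,x'-x_{k+1}\rangle-e_k .$$

This gives the subgradient inequality for $x^*$ on $U$, hence on $\mathbb R^n$ by convexity. Thus $x^*\in\partial_xg(\bar w)$. The continuity of $h$ gives $x^*\in\partial_xh(\bar w)$. The argument for $y^*$ is the same.

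(iii) Combine Lemma 3.3 and (12). □

Theorem 3.1 does not involve the convex moduli, so part of the conclusion survives without (S).

**Theorem 3.3** *Suppose that (T) holds at every point of $\operatorname{Dom}f$. Let $\{w_k\}$ be a bounded IADCA sequence satisfying (E). Then*

$$\sum_k\Big(\sqrt{\rho(y_k)}\,\|x_{k+1}-x_k\|+\sqrt{\rho(x_{k+1})}\,\|y_{k+1}-y_k\|\Big)<\infty .$$

*In particular, $\{x_k\}$ converges if $\liminf\rho(y_k)>0$. In the subanalytic case, $|f(w_k)-\lim_jf(w_j)|=O(k^{-1-\nu})$ for some $\nu>0$, even if all the moduli vanish.*

*Proof.* As before, $c=\lim\gamma_k$ is finite. The limit points of $\{p_k\}$ form a compact set. It lies in $\operatorname{Dom}f$, since $f$ is lower semicontinuous and $f(p_k)\le\gamma_k$. Cover it by the interiors of finitely many boxes given by (T).

Their union $K$ contains $p_k$ for all large $k$, and (6) holds on $K$ with the maximum of the corresponding functions $\psi$. Lemma 3.3 gives $\sum\sqrt{e_k}<\infty$ and the rate. Lemma 3.2(i) completes the proof. □

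**Remark 3.1** Under (S), Lemma 3.2(i) shows that (E) holds whenever

$$\varepsilon_k\le\beta\|w_k-w_{k-1}\|^2\quad\text{for large }k,\qquad\text{with a constant }\beta<\rho/32 .$$

The proof of [14, Theorem 3.2] uses factors $\beta_k$ with $\sum\beta_k^{\theta/2}<\infty$. By Lemma 3.1, Theorem 3.2 thus contains the convergence assertions of [14, Theorems 3.2 and 3.3] for bounded sequences and locally product domains.

The condition on the domain is automatic under (A1). Under (A2) it is implicit in [14]. Indeed, let $h=0$, and let $g(x,y)=x$ on the diagonal of $\mathbb R^2$ and $+\infty$ elsewhere. Then (A2), read on $\operatorname{Dom}g$, holds and every ADCA sequence is constant. But no point is Fréchet critical, as those theorems would require.

We do not cover the nondefinable objectives allowed in [14, Theorem 3.4], and we do not compare our exponent $\theta$ with the Łojasiewicz exponent of $f$.

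**Remark 3.2** Under (T), weak criticality cannot be improved to criticality in the joint variable. Take $h=0$ and

$$g(x,y)=\sqrt{x^2+y^2}-x-y+\tfrac12(x^2+y^2)$$

on $\mathbb R^2$. Proposition 2.1 gives (T), and the origin is a fixed point of ADCA, yet $0\notin\partial g(0)$. So the relative error condition of [4] fails for $f$.

### 3.2 Sharpness of the assumptions

We show that neither component can be left unrestricted, even if the other is quadratic. As in the classical examples for gradient methods (see [1]), the iterates spiral toward a circle.

**Theorem 3.4** *Let $\alpha\in(0,1)$ and $Q(x,y)=\frac12\|x-y\|^2$ on $\mathbb R^2\times\mathbb R^2$. There are semialgebraic functions $\varphi_1,\varphi_2$, with locally $\alpha$-Hölder gradients and convex moduli at least $1/2$ in each variable, with the following property. For both $(g,h)=(\varphi_1,0)$ and $(g,h)=(Q,\varphi_2)$, ADCA has a bounded sequence that does not converge.*

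*Proof.* *Construction.* Fix an integer $N\ge4$ with $(N-1)/(N+1)\ge\alpha$, and let $J$ be the rotation by $\pi/2$. For $\kappa>0$ and $x\in\mathbb R^2$, put

$$\sigma(x)=\max\{\|x\|^2-1,0\},\quad v(x)=\kappa\sigma(x)^N,\quad T(x)=v(x)(Jx-\sigma(x)x),\quad S(x)=x+T(x).$$

Define

$$a_1(x,y)=\tfrac12\|y-S(x)\|^2+v(x),\qquad a_2(x,y)=\tfrac12\|y-S(x)\|^2+\langle T(y),x-y\rangle-v(y).$$

Let $\chi$ be a compactly supported semialgebraic $C^2$ function equal to $1$ when $\|x\|,\|y\|\le3$. For $i\in\{1,2\}$, set

$$a=Q+\chi\,(a_i-Q),\qquad b(x,y)=a(y,x),\qquad\mu(x,y)=v(x)^2+v(y)^2,$$

$$\varphi_i=\max_{0\le\lambda\le1}\{\lambda a+(1-\lambda)b+\lambda(1-\lambda)\mu\}.$$

The Hessian of $a-Q$ is uniformly $O(\kappa)$ as $\kappa\downarrow0$. Fix $\kappa$ so that its norm is at most $1/2$. Since $\mu$ is convex, $\varphi_i$ has modulus at least $1/2$ in each variable. It is semialgebraic and symmetric in $x$ and $y$, and it equals $a$ wherever $a-b\ge\mu$.

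*Regularity.* We work on a fixed ball, and $C$ denotes various constants. Put $D=a-b$ and $\tau=\sigma(x)+\sigma(y)$. Then

$$\|\nabla D\|+\|\nabla\mu\|\le C\tau^{N-1},\qquad\mu\ge\tau^{2N}/C .$$

Where $\tau>0$, the maximizer $\lambda$ is unique: it is the projection of $\frac12(1+D/\mu)$ on $[0,1]$. Where $\tau=0$, all the functions under the maximum have the same gradient. By Danskin's theorem [9], the directional derivative of $\varphi_i$ is the maximum of those of the active functions. Hence $\varphi_i$ is differentiable, and

$$\nabla\varphi_i=\nabla b+E,\qquad E=\lambda\nabla D+\lambda(1-\lambda)\nabla\mu,\qquad\|E\|\le C\tau^{N-1}.$$

On $\{\tau>0\}$, the function $\lambda$ is locally constant where $|D|>\mu$. Where $|D|\le\mu$, its local Lipschitz modulus is at most $(\|\nabla D\|+\|\nabla\mu\|)/\mu\le C\tau^{-N-1}$. So the local Lipschitz modulus of $E$ is at most $C\tau^{-2}$.

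Take two points at distance $d\le1$. If $\tau>d^{1/(N+1)}$ on the segment joining them, integration shows that the two values of $E$ differ by at most $Cd^{(N-1)/(N+1)}$. Otherwise $\tau\le Cd^{1/(N+1)}$ at both points, and the bound on $\|E\|$ gives the same estimate. Thus $\nabla\varphi_i$ is locally $\alpha$-Hölder.

*The orbit.* Write $\sigma=\sigma(x)>0$ and $v=v(x)$. We have $\|S(x)\|^2=(1+\sigma)((1-v\sigma)^2+v^2)$. As $\sigma\downarrow0$, this gives

$$\sigma(S(x))=\sigma\,(1-(2+o(1))v),\qquad v(S(x))=v-(2N+o(1))v^2 .$$

Choose $z_0$ with $\sigma(z_0)>0$ small, and let $z_{j+1}=S(z_j)$. Then $\sigma(z_j)\downarrow0$ and $v(z_j)\sim1/(2Nj)$. At step $j$ the polar angle increases by $(1+o(1))v(z_j)$. These increments tend to zero and have infinite sum. So $\{z_{2k}\}$ accumulates at every point of the unit circle.

*The iterates.* Let $y=S(x)$. Both $\|T(x)\|$ and $\|T(y)\|$ equal $(1+o(1))v$, and

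$$a_1(x,y)-a_1(y,x)=v(x)-v(y)-\tfrac12\|T(x)+T(y)\|^2 .$$

For $a_2$, the right side has the additional term $-\langle T(x)+T(y),T(x)\rangle$. In both cases, for small $\sigma$,

$$a-b\ge(2N-4-o(1))v^2>2v^2\ge\mu .$$

Hence, if $\sigma(z_0)$ is small enough, $\varphi_i=a_i$ near every point $(z_j,z_{j+1})$.

For $(g,h)=(\varphi_1,0)$, we get $\nabla_y\varphi_1(z_j,z_{j+1})=0$. So $z_{j+1}$ is the unique minimizer of $\varphi_1(z_j,\cdot)=\varphi_1(\cdot,z_j)$.

For $(g,h)=(Q,\varphi_2)$, we get $\nabla_x\varphi_2(z_j,z_{j+1})=T(z_{j+1})$. So the $x$-step from $(z_j,z_{j+1})$ returns $z_{j+1}+T(z_{j+1})=z_{j+2}$. By symmetry, the next $y$-step returns $z_{j+3}$.

In both cases, ADCA started at $(z_0,z_1)$ generates $w_k=(z_{2k},z_{2k+1})$. □

**Corollary 3.1** *Consider the six properties obtained by asking $g$ or $h$ to be smooth in $x$, smooth in $y$, or Lipschitz coupled, on every box. Restrict attention to finite continuous semialgebraic components, in arbitrary dimensions. A set of these properties guarantees the convergence of every bounded ADCA sequence satisfying (S) if and only if it contains at least one property of $g$ and at least one property of $h$.*

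*Proof.* Sufficiency follows from Proposition 2.1 and Theorem 3.2 with $s=0$. Necessity follows from Theorem 3.4, since $0$ and $Q$ have all three properties. □

## 4 Generalized partial DC programming

As in [14, Section 4], we now let the decomposition depend on the active variable:

$$f=g_1-h_1=g_2-h_2 .$$

Here $f$ is lower semicontinuous, $h_1$ and $h_2$ are finite and continuous, $g_1,h_1$ are convex in $x$, and $g_2,h_2$ are convex in $y$. The algorithm GIADCA uses $(g_1,h_1)$ in Step 1 and $(g_2,h_2)$ in Step 2. The moduli and Definition 3.1 are adapted in the same way.

Consider two assumptions on a box $K=U\times V$ centered at $\bar w\in\operatorname{Dom}f$.

**(GT)** $K\cap\operatorname{Dom}f=A\times B$. There are functions $s_1,s_2$ on $K$, smooth in $x$ and in $y$ respectively, such that $h_1-s_1=h_2-s_2=:H$ on $A\times B$. Both $H$ and $f+H$ are tamely coupled on $A\times B$.

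**(GM)** $K\cap\operatorname{Dom}f=U\times B$, and $f$ is definable on this set. The function $g_1$ is smooth in $x$ on $U\times B$, and $h_2$ is smooth in $y$ on $K$.

In (GM), nothing is assumed about coupling, and the components need not be definable. This is of interest also when the two decompositions coincide.

**Theorem 4.1** *Theorems 3.2 and 3.3 hold for GIADCA with (T) replaced by (GT) or by (GM). So does Theorem 3.1, on a smaller concentric box in the case of (GM).*

*Proof.* The proof of Lemma 3.2 treats the two half steps separately, so it still applies. The proofs of Theorems 3.2 and 3.3 use (T) only through (6) and the product form of the domain. It remains to prove (6).

Under (GT), the inequalities (7) hold with $G=f+H$ and $\eta=(x^*-\nabla_xs_1(w),\,y^*-\nabla_ys_2(w))$. The rest of the proof of Theorem 3.1 is unchanged.

Under (GM), let $K'$ be the concentric box with radii divided by three. Let $w\in K'$ be $\varepsilon$-weak critical, and let $w'\in K'\cap\operatorname{Dom}f$. Then $2x-x'\in U$, and

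$$g_1(x',y)\le2g_1(w)-g_1(2x-x',y)+L\|x'-x\|^2\le g_1(w)+\langle x^*,x'-x\rangle+L\|x'-x\|^2+\varepsilon .$$

The same argument bounds $h_2(x,y')$ from above. Combining these bounds with the subgradient inequalities for $h_1$ and $g_2$, we obtain

$$f(x',y)\le f(w)+L\|x'-x\|^2+2\varepsilon,\qquad f(x,y')\ge f(w)-L\|y'-y\|^2-2\varepsilon. \tag{13}$$

The pairs $(w,\varepsilon)\in(K'\cap\operatorname{Dom}f)\times[0,\infty)$ that satisfy (13) for all such $w'$ form a definable set. For two of its elements,

$$f(w)-L\|y'-y\|^2-2\varepsilon\le f(x,y')\le f(w')+L\|x'-x\|^2+2\varepsilon'.$$

Thus the triples $(\sqrt L\,w,f(w),2\varepsilon)$ satisfy (2), and Lemma 2.1 gives (6) on $K'$. □

## 5 Applications

We extend the two models of [14, Section 5]. Below, $C_1$ and $C_2$ are nonempty closed semialgebraic sets, $d_C$ is the distance to $C$, and $\alpha_1,\alpha_2>0$. The function

$$h_0(x,y)=\alpha_1\big(\|x\|^2-d_{C_1}^2(x)\big)+\alpha_2\big(\|y\|^2-d_{C_2}^2(y)\big)$$

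is finite, convex and semialgebraic, and $\Delta h_0=0$.

### 5.1 Nonconvex feasibility with a moving set

Let $\Gamma:\mathbb R^m\rightrightarrows\mathbb R^n$ have a nonempty compact convex semialgebraic graph. To find $x\in C_1$ and $y\in C_2$ with $x\in\Gamma(y)$, minimize

$$f(x,y)=\alpha_1d_{C_1}^2(x)+\alpha_2d_{C_2}^2(y)+d_{\Gamma(y)}^2(x),$$

where $d_\emptyset=+\infty$. Take $h=h_0$ and $g=\alpha_1\|x\|^2+\alpha_2\|y\|^2+d^2_{\Gamma(y)}(x)$.

The function $g$ is lower semicontinuous and strongly convex, with domain $\mathbb R^n\times\operatorname{Dom}\Gamma$. It is smooth in $x$, because the squared distance to a nonempty closed convex set has a $2$-Lipschitz gradient. So (T) and (S) hold, and $f$ is coercive.

By (5) and Theorem 3.2, every IADCA sequence satisfying (E) converges. Its limit is weak critical if $\Gamma$ is continuous on its domain. Already for $\Gamma(y)=[-\sqrt y,\sqrt y]$, $0\le y\le1$, the gradient $\nabla_xg$ is not Lipschitz in $y$, and both (A1) and (A2) fail.

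### 5.2 Matrix factorization with a penalty on both factors

Let $M$ be a given matrix, and let $C_1$ and $C_2$ be compact. Write $X_j$ for the $j$-th column of $X$ and $Y^j$ for the $j$-th row of $Y$. The penalty

$$P(X,Y)=\sum_j\big(\|X_j\|^2+\|Y^j\|^2\big)^{1/2}$$

is used in [12] to lower the rank of $XY$. For $\lambda>0$ and $0\le\lambda'\le\lambda$, consider

$$f(X,Y)=\alpha_1d_{C_1}^2(X)+\alpha_2d_{C_2}^2(Y)+\|M-XY\|_F^2+\lambda P(X,Y)-\lambda'\|(X,Y)\|_F ,$$

with the partially convex components

$$g=\alpha_1\|X\|_F^2+\alpha_2\|Y\|_F^2+\|M-XY\|_F^2+\lambda P,\qquad h=h_0+\lambda'\|(X,Y)\|_F .$$

Near a point where some pair $(X_j,Y^j)$ vanishes, $g$ is smooth in neither variable and is not Lipschitz coupled. Nevertheless, Proposition 2.1 shows that $g$ and $h$ are tamely coupled on every box.

The moduli are at least $2\min\{\alpha_1,\alpha_2\}$, and $f$ is coercive because $P(X,Y)\ge\|(X,Y)\|_F$. Hence every IADCA sequence satisfying (E) has finite length and converges to a weak critical point, at one of the rates in Theorem 3.2(iii).
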